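\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ep}{\hfill$\Box$}

\begin{document}
\title{\textbf{Representing Contracts in Dynamic Risk Management without Backward SDEs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider an agent with CARA utility who controls the drift and the volatility of an observed process. A theorem of Cvitani\'c, Possama\"i and Touzi says when a contract can be written with integrals against that process and its quadratic variation. We give a short proof that uses neither quadratic nor second-order backward SDEs. We work in the weak formulation, with contracts for which the agent's certainty equivalent stays finite. With fixed volatility, every such contract has the representation, provided that the cost is at least quadratic in the drift or that the agent has an optimal response. An example shows that the growth condition in the original statement is not sufficient. With controlled volatility, we obtain the representation under the original second-order sensitivity assumption, the agent being allowed any equivalent measure under which the state equation holds.

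\section{Introduction}

A principal who watches a project continuously can pay its manager according to both the output and its quadratic variation. Cvitani\'c, Possama\"i and Touzi (2014), henceforth CPT, single out a family of contracts of this kind, indexed by two sensitivities $Z$ and $\Gamma$. Inside the family, their contracting problem is solved by a short verification, which we do not revisit. The difficult result, the theorem of their Section 4.2.1, says how large the family is. If the volatility is fixed, every contract with a well-defined value function has the required form. If the volatility is controlled, the same holds whenever the non-martingale part of the value function comes from a second-order sensitivity. Their proof identifies the value function with the solution of a second-order backward SDE (2BSDE). For fixed volatility, it calls on existence and comparison theorems for quadratic BSDEs.

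\vspace{0.5em}
\noindent We do not solve any backward equation. The Doob--Meyer decomposition produces a non-decreasing process that measures how much a strategy loses relative to the agent's value. With fixed volatility, one part of this loss, $N$, is common to all strategies, and the theorem amounts to $N=0$. Suppose that $N>0$ on some event. The agent must either meet that event with probability bounded below, or use a large drift to avoid it, which also costs him a fixed amount. No strategy is then nearly optimal, and this is absurd. The rigorous argument takes one stopping time and the Cauchy--Schwarz inequality. It needs no approximation scheme, no compactness and no optimal control.

\vspace{0.5em}
\noindent Our statement, Theorem \ref{th:main}, gives ``well-defined'' a precise meaning (Definition \ref{def:wd}) and departs from that of CPT in two places. First, with fixed volatility their statement is false under the growth condition as printed. We assume instead the property that their proof uses, namely that the cost is at least quadratic in the drift. No growth condition is needed if the agent has an optimal response. Second, we allow every equivalent measure under which the state equation holds, whereas CPT fix one Girsanov kernel and impose moment conditions. For fixed volatility we cover their smaller class of strategies as well. For controlled volatility we cover only the larger class; see Remark \ref{rem:class}.

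\vspace{0.5em}
\noindent{\bf Literature review.}
The fixed-volatility model is that of Holmstr\"om and Milgrom (1987). Representing a contract along an optimal response is the method of Sch\"attler and Sung (1993) and Sannikov (2008). When no such response is given, the usual route is the theory of quadratic BSDEs, which rests on a priori estimates and monotone stability; see Kobylanski (2000), Briand and Hu (2008), and Barrieu and El Karoui (2013). The closest work to ours is Delbaen, Hu and Bao (2011), who treat a risk-neutral criterion and bounded payoffs. They obtain the analogue of $N$ from the Doob--Meyer decomposition, and remove it by constructing an optimal measure through weak compactness. They also discovered the non-existence phenomenon behind our example.

\vspace{0.5em}
\noindent For volatility control, Cvitani\'c, Possama\"i and Touzi (2018), Chiusolo and Hubert (2024), and Chiusolo, Hubert, Possama\"i and Touzi (2026) study a related question, whether restricting the contracts lowers the principal's value. They assume bounded coefficients and use BSDEs or 2BSDEs. Ekren and Nadtochiy (2026) avoid backward equations in discrete time, for contracts that admit an optimal response.

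\vspace{0.5em}
\noindent The ingredients of our Proposition \ref{prop:dec} are known. The martingale approach to the value process goes back to Davis and Varaiya (1973). The use of a pathwise value function, its right limits and its pathwise covariation follows Neufeld and Nutz (2013) and Possama\"i, Royer and Touzi (2013), and CPT rely on similar tools. The conditioning argument is examined in detail by Claisse, Talay and Tan (2016). We eliminate the unobserved noise as in the optional decomposition of El Karoui and Quenez (1995). What we add is the observation that these ingredients suffice, and the stopping argument for $N=0$, which to our knowledge is new.

\vspace{0.5em}
\noindent Section 2 contains the example, Section 3 the model, and Section 4 the results. Section 5 concludes, and the proofs of the results of Section 4 are in the Appendix.

\section{Example: Drift Control with Subquadratic Cost}\label{sec:ex}

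Consider the Holmstr\"om--Milgrom model on $[0,1]$. Under the reference measure the output is a one-dimensional Brownian motion $B$. The agent has risk aversion $R>0$ and chooses the drift $a\in\R$ at cost $k(a)=\frac23|a|^{3/2}$. This cost is convex and superlinear, and $|k'(a)|\le 1+|a|$, so it meets the conditions printed in CPT. Since $\sup_a\{za-k(a)\}=|z|^3/3$, their representation reads $\xi=Y_1$, where
\begin{equation}\label{eq:exY}
Y_t=y+\int_0^tZ_s\,dB_s+\int_0^t\Big(\frac R2Z_s^2-\frac13|Z_s|^3\Big)ds .
\end{equation}

\begin{Proposition}
There is a contract $\xi$ with values in $\{0,1\}$ that is not of this form, for any $y\in\R$ and any predictable $Z$ for which the integrals exist.
\end{Proposition}

\noindent{\bf Proof.} For $n\ge1$, let $t_n=1-2^{-n}$, and let $F_n$ be an event of probability $2^{-n-1}$ that depends only on $B_{t_{n+1}}-B_{t_n}$. Let $\xi$ be the indicator of $\bigcup_nF_n$, so that $\xi=0$ with probability at least $1/2$. Suppose that $\xi=Y_1$. For $\lambda>0$, put
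$$c_\lambda:=\sup_z\Big\{\frac{R+\lambda}2z^2-\frac13|z|^3\Big\}=\frac{(R+\lambda)^3}6 .$$
By It\^o's formula, $e^{\lambda(Y_t-c_\lambda t)}$ is a positive local supermartingale, hence a supermartingale. Therefore
$$Y_{t_n}\ge\frac1\lambda\log\E[e^{\lambda\xi}\,|\,\F_{t_n}]-c_\lambda2^{-n}\ge1-\frac{(n+1)\log2}\lambda-c_\lambda2^{-n}.$$
Take $\lambda=n^2$ and let $n\to\infty$. As $Y$ is continuous, $\xi\ge1$ a.s., a contradiction. \ep

\section{The General Model}

Let $B$ be the $d$-dimensional canonical Brownian motion on $[0,T]$, with Wiener measure $\PP_0$, expectation $\E$ and augmented filtration $(\F_t)$. The control sets $\mathcal V$ and $\mathcal A$ are non-empty Borel subsets of Euclidean spaces. We are given Borel functions
$$\Sigma:[0,T]\times\mathcal V\to\R^{m\times d},\qquad b:[0,T]\times\mathcal A\to\R^d,\qquad k:\mathcal V\times\mathcal A\to[0,\infty),$$
with $\Sigma$ and $b$ bounded on bounded sets. The agent's utility is $U(x)=-e^{-Rx}$, with $R>0$. We write $\mathcal E$ for the stochastic exponential.

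\begin{Definition}\label{def:strat}
A strategy is a predictable process $u=(v,a,\theta)$ with values in $\mathcal V\times\mathcal A\times\R^d$ such that $\Sigma(v)\theta=\Sigma(v)b(a)$, $dt\otimes\PP_0$-a.e., and
$$\int_0^T\big(|\Sigma_t(v_t)|^2+|b_t(a_t)|^2+|\theta_t|^2+k(v_t,a_t)\big)dt<\infty\ \text{ a.s.},\qquad\E\Big[\mathcal E\Big(\int\theta\cdot dB\Big)_T\Big]=1 .$$
\end{Definition}

\noindent The last exponential is the density of a measure $\PP^u\sim\PP_0$, with expectation $\E^u$, under which $B^u:=B-\int\theta\,dt$ is a Brownian motion. The observed process and the accumulated cost are
$$O^u_t:=\int_0^t\Sigma_s(v_s)\,dB_s=\int_0^t\Sigma_s(v_s)\big(b_s(a_s)\,ds+dB^u_s\big),\qquad K^u_t:=\int_0^tk(v_s,a_s)\,ds .$$
Note that $O^u$ depends on $u$ only through $v$.

\begin{Remark}
In CPT, the first row of $\Sigma$ is the volatility of the output, and the other rows, if any, select the contractible risk factors. Their observed process differs from ours by the deterministic drift of those factors. This changes $Z\cdot dO$ and $G\,dt$ in \eqref{eq:rep} below by the same amount, so the formula is unaffected.
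\end{Remark}

\noindent A contract is a Borel function $\xi:C([0,T];\R^m)\to\R$. The agent maximizes
$$J(u):=\E^u\big[U(\xi(O^u)-K^u_T)\big].$$
We call $u$ \emph{feasible} if $J(u)>-\infty$.

\section{Representation of Contracts}

\subsection{Setup}

Let $\mathcal U_t$ be the set of strategies on $[t,T]$ built from the increments of $B$ after $t$, with $O^u$ and $K^u$ starting from zero at $t$. For a path $x$, let $x\oplus_tO^u$ be equal to $x$ up to $t$ and to $x_t+O^u$ afterwards. The value function is
$$V_t(x):=\sup_{u\in\mathcal U_t}J_t(x,u),\qquad J_t(x,u):=\E^u\big[U(\xi(x\oplus_tO^u)-K^u_T)\big].$$
Its measurability is proved in the Appendix. We have $V_T=U(\xi)$, and we write $V_0:=V_0(0)=\sup_uJ(u)$. Let $\mathbb D$ consist of $T$ and the rationals of $[0,T]$.

\begin{Definition}\label{def:wd}
The value function is well-defined if some strategy is feasible, and $\sup_{q\in\mathbb D}V_q(O^u)<0$ a.s.\ for every feasible $u$.
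\end{Definition}

\noindent This makes $\log(-V)$, with which CPT also work, a real-valued process. It holds for all bounded contracts; see also Remark \ref{rem:mom}. An \emph{observable process} is a single function $Z_t(x)$ such that, for each feasible $u$, $Z(O^u)$ is predictable in the usual augmentation of the filtration of $O^u$. Along a given strategy we write $O$ for $O^u$, $Z$ for $Z(O^u)$, $\Sigma_t$ for $\Sigma_t(v_t)$, and so on.

\vspace{0.5em}
\noindent For $z\in\R^m$ and an $m\times m$ matrix $\gamma$, set
\begin{gather*}
h_t(z,v,a):=z\cdot\Sigma_t(v)b_t(a)-k(v,a),\\
g_t(z,\gamma,v,a):=h_t(z,v,a)+\tfrac12\Tr[\gamma\,\Sigma_t(v)\Sigma_t(v)^\top],\qquad G_t(z,\gamma):=\sup_{v,a}g_t(z,\gamma,v,a).
\end{gather*}
The representation of interest is
\begin{equation}\label{eq:rep}
\xi(O)=y+\int_0^T\Big\{Z_t\cdot dO_t+\frac12\Tr\big[(\Gamma_t+RZ_tZ_t^\top)\,d\langle O\rangle_t\big]-G_t(Z_t,\Gamma_t)\,dt\Big\}.
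\end{equation}
Applying $U$ to both sides gives the formula of CPT.

\subsection{The agent's certainty equivalent}

Put $y:=U^{-1}(V_0)$, $Y_{0-}:=y$, $Y_T:=\xi$, and
$$Y_t(x):=\limsup_{q\in\mathbb D,\ q>t,\ q\to t}U^{-1}(V_q(x)),\qquad t<T .$$

\begin{Proposition}\label{prop:dec}
Suppose that the value function is well-defined. There is an observable process $Z$ such that the following hold along every feasible strategy $u$.

\vspace{0.3em}
\noindent{\rm(a)} We have $\int_0^T|\Sigma_t^\top Z_t|^2dt<\infty$ and
\begin{equation}\label{eq:dec}
Y_t=y+\int_0^tZ_s\cdot dO_s+\int_0^t\Big(\frac R2|\Sigma_s^\top Z_s|^2-h_s(Z_s,v_s,a_s)\Big)ds-A^u_t ,
\end{equation}
where $A^u$ is c\`adl\`ag and non-decreasing from $A^u_{0-}=0$.

\vspace{0.3em}
\noindent{\rm(b)} The process $A^u$ is controlled by the agent's loss of utility:
\begin{equation}\label{eq:regret}
R\,\E^u\Big[\int_{[0,T]}e^{-RY_{t-}}\,dA^u_t\Big]\le V_0-J(u).
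\end{equation}

\noindent{\rm(c)} If $\mathcal V=\{v_0\}$ and $H_t(z):=\sup_{a}h_t(z,v_0,a)$, then
$$N_t:=A^u_t-\int_0^t\big(H_s(Z_s)-h_s(Z_s,v_0,a_s)\big)ds$$
is non-negative and non-decreasing.
\end{Proposition}

\subsection{Which contracts can be represented?}

\begin{Theorem}\label{th:main}
Let $\xi$ be a contract whose value function is well-defined, with strategies as in Definition \ref{def:strat}. Let $y$, $Z$ and $A^u$ be as above.

\vspace{0.3em}
\noindent{\rm(i)} Let $\mathcal V=\{v_0\}$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:Q}
|b_t(a)|^2\le\kappa\big(1+k(v_0,a)\big)\qquad\text{for all }(t,a),
\end{equation}
or else that the agent has an optimal strategy. Then \eqref{eq:rep} holds a.s., with $\Gamma=0$.

\vspace{0.3em}
\noindent{\rm(ii)} Let $\mathcal V$ be arbitrary and let $\Gamma$ be an observable process. Then \eqref{eq:rep} holds along every feasible strategy $u$ for which
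\begin{equation}\label{eq:smooth}
A^u_t=\int_0^t\big(G_s(Z_s,\Gamma_s)-g_s(Z_s,\Gamma_s,v_s,a_s)\big)ds,\qquad0\le t\le T .
\end{equation}
\end{Theorem}

\noindent The second-order sensitivity assumption of CPT is that \eqref{eq:smooth} holds for all strategies. Condition \eqref{eq:Q} is equivalent to a bound $\sup_a\{\zeta\cdot b_t(a)-k(v_0,a)\}\le C(1+|\zeta|^2)$, which is what makes their BSDE quadratic. It holds when $b$ has linear growth and $k$ grows at least quadratically. As in their proof, the conclusion is the identity \eqref{eq:rep}. It is not claimed that $Z$ is bounded or that the supremum defining $G$ is attained.

\begin{Remark}\label{rem:class}
The Appendix of CPT uses only strategies with $\theta=b(a)$ whose density lies in $L^{1+\delta}$ for some $\delta>0$. Part (i) also holds for this smaller class, as we show at the end of our Appendix. Part (ii) uses the freedom in $\theta$ once, to prove that $Y$ has no exposure to the unobserved noise. CPT assert this fact without a detailed argument. We have not proved it for their smaller class when the volatility is controlled.
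\end{Remark}

\begin{Remark}\label{rem:mom}
If $\mathcal V=\{v_0\}$ and \eqref{eq:Q} holds, then the value function is well-defined whenever $\E[e^{-2R\xi(O)}+e^{\kappa\xi(O)}]<\infty$. This is also checked in the Appendix.
\end{Remark}

\section{Conclusions}

In the weak formulation used here, the representation of contracts follows from dynamic programming and the Doob--Meyer decomposition. With fixed volatility the only obstruction is the process $N$. It vanishes if the agent has an optimal response or if the cost is at least quadratic in the drift, and Section \ref{sec:ex} shows that it can survive otherwise. With controlled volatility, condition \eqref{eq:smooth} remains an assumption, as it is in CPT.

\section{Appendix}

We use the textbook results of stochastic calculus: regularization of submartingales, the Doob--Meyer decomposition, the theorems of It\^o and Girsanov, and martingale representation. Two further results serve only to express $Y$ and $Z$ as functions of the observed path.

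\vspace{0.3em}
\noindent\emph{Measurable selection} (Bertsekas and Shreve (1978), Propositions 7.47 and 7.50). Let $f(x,u)$ be an extended-real Borel function on a product of standard Borel spaces. Then $f^*(x):=\sup_uf(x,u)$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable map $x\mapsto u_x$ with $f(x,u_x)\ge f^*(x)-\varepsilon$ wherever $f^*(x)<\infty$.

\vspace{0.3em}
\noindent\emph{Pathwise covariation} (Bichteler (1981), Karandikar (1995)). There is a map $[\cdot,\cdot]$ on pairs of c\`adl\`ag paths which, applied to any two semimartingales under any probability, gives a.s.\ their quadratic covariation.

\vspace{1em}
\noindent{\bf Proof of Proposition \ref{prop:dec}.} Fix a feasible strategy $u$.

\vspace{0.5em}
\noindent{\bf Step 1: Dynamic programming.}
We claim that $\tilde S_t:=-V_t(O^u)e^{RK^u_t}$, $t\in\mathbb D$, is a $\PP^u$-submartingale.

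With convergence in $dt\otimes\PP_0$-measure, predictable processes form a Polish space. Composition with a Borel function is a Borel operation on this space. So are time integration and stochastic integration, as limits of integrals of truncated integrands. Hence $\mathcal U_t$ is a Borel set, on which the observed process, the cost and the density are Borel maps into $L^0$. By the monotone class theorem $J_t$ is jointly Borel, and so $V_t$ is universally measurable.

Freezing the Brownian path on $[0,t]$ commutes a.s.\ with stochastic integration over $[t,T]$. This is clear for simple integrands and passes to the limit along a subsequence. Thus, for any strategy $w$ and a.e.\ $\omega$, the frozen strategy $w^{t,\omega}$ belongs to $\mathcal U_t$, and Bayes' formula gives
\begin{equation}\label{eq:cond}
\E^w\big[U(\xi(O^w)-K^w_T)\,\big|\,\F_t\big]=e^{RK^w_t}J_t(O^w,w^{t,\cdot})\le e^{RK^w_t}V_t(O^w).
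\end{equation}
For $w=u$, this shows that $0\le\tilde S_t\le\E^u[\tilde S_T|\F_t]$. Since $\E^u[\tilde S_T]=-J(u)<\infty$, each $\tilde S_t$ is integrable.

Now apply measurable selection to $U^{-1}(J_t)$, which depends on $x$ only through $x_{\cdot\wedge t}$. After a change on a null set for the law of $O^u_{\cdot\wedge t}$, the map $x\mapsto u_x$ is Borel, and we take jointly measurable representatives. Let $w$ follow $u$ up to $t$, and $u_x$ with $x=O^u_{\cdot\wedge t}$ afterwards. By Fubini's theorem, $w$ is a strategy. Since $V_t(O^u)<0$, we have $J_t(O^u,w^{t,\cdot})\ge e^{R\varepsilon}V_t(O^u)$. Using \eqref{eq:cond} at $s<t$ and then at $t$,
$$\tilde S_s\le-\E^w\big[U(\xi(O^w)-K^w_T)\,\big|\,\F_s\big]\le e^{R\varepsilon}\,\E^u[\tilde S_t\,|\,\F_s].$$
Letting $\varepsilon\to0$ proves the claim.

\vspace{0.5em}
\noindent{\bf Step 2: The Doob--Meyer decomposition.}
Taking right limits along $\mathbb D$ shows that $S:=e^{-R(Y-K^u)}$ is a c\`adl\`ag submartingale on $[0,T]$, with $S_0\ge S_{0-}:=-V_0$. It is of class (D), being non-negative, and $\inf_tS_t>0$ by Definition \ref{def:wd}. The Doob--Meyer decomposition and martingale representation under $\PP^u$ give
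$$S_t=S_{0-}-R\int_0^tS_{s-}\,\zeta_s\cdot dB^u_s+C_t ,$$
where $\int_0^T|\zeta_t|^2dt<\infty$, the process $C$ is non-decreasing from $C_{0-}=0$, and $\E^u[C_T]=V_0-J(u)$. It\^o's formula for $\log S$ yields
\begin{equation}\label{eq:zeta}
Y_t=y+K^u_t+\int_0^t\zeta_s\cdot dB^u_s+\frac R2\int_0^t|\zeta_s|^2ds-A^u_t ,
\end{equation}
where, with $C^c$ the continuous part of $C$,
$$RA^u_t:=\int_0^t\frac{dC^c_s}{S_{s-}}+\sum_{0\le s\le t}\log\Big(1+\frac{\Delta C_s}{S_{s-}}\Big).$$
Hence $0\le RS_-\,dA^u\le dC$. Since $S_-\ge e^{-RY_-}$, inequality \eqref{eq:regret} follows.

\vspace{0.5em}
\noindent{\bf Step 3: Changing the drift.}
Let $\Pi_t$ be the orthogonal projection of $\R^d$ onto the range of $\Sigma_t^\top$, so that $\Sigma(I-\Pi)=0$. Take $\beta\in\R^d$ and a predictable $\mathcal A$-valued $a'$ with $\int_0^T(|b(a')|^2+k(v,a'))dt<\infty$ a.s. Put
$$\eta:=b(a')-b(a)+(I-\Pi)\beta .$$
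For $j\ge2$, let $\tau_j$ be the first time at which $\mathcal E(\int\eta\cdot dB^u)$ or $\int k(v,a')dt$ reaches $j$, capped at $T$. Let $u'$ be equal to $(v,a',\theta+\eta)$ on $[0,\tau_j]$ and to $u$ afterwards. This is a strategy with
$$O^{u'}=O^u,\qquad d\PP^{u'}/d\PP^u\le j,\qquad K^{u'}_T\le K^u_T+j .$$
It is therefore feasible, and \eqref{eq:zeta} holds for $u'$ with the same $Y$ and the same $\zeta=d[Y,B]/dt$. Subtracting the two identities,
$$dA^{u'}=dA^u+\big(k(v,a')-k(v,a)-\zeta\cdot\eta\big)dt\quad\text{on }[0,\tau_j].$$
The left side is non-negative, and a.s.\ $\tau_j=T$ for large $j$. So the density $\dot A^u$ of the absolutely continuous part of $A^u$ satisfies
\begin{equation}\label{eq:tilt}
\dot A^u\ge\zeta\cdot\big(b(a')-b(a)\big)-k(v,a')+k(v,a)+\beta\cdot(I-\Pi)\zeta,\qquad dt\otimes\PP_0\text{-a.e.}
\end{equation}
Take $a'=a$ and let $\beta$ range over $\mathbb Q^d$. Since $\dot A^u$ is finite a.e., we get $\zeta=\Pi\zeta$.

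\vspace{0.5em}
\noindent{\bf Step 4: The sensitivity $Z$.}
Using pathwise covariations and the Moore--Penrose inverse, define
$$Z_t:=\Big(\frac{d[O,O]_t}{dt}\Big)^{+}\,\frac{d[O,Y]_t}{dt}.$$
The derivatives are limits of left difference quotients with step $1/j$, and $Z:=0$ where the formula is undefined. The definition does not involve $u$. Both covariations are continuous and adapted to the augmented filtration of $O$, so $Z$ is observable. By \eqref{eq:zeta},
$$\Sigma^\top Z=\Sigma^\top(\Sigma\Sigma^\top)^+\Sigma\zeta=\Pi\zeta=\zeta .$$
Thus $\zeta\cdot dB^u=Z\cdot dO-Z\cdot\Sigma b(a)\,dt$, and \eqref{eq:zeta} becomes \eqref{eq:dec}.

For (c), use measurable selection to choose $a'_t$ maximizing $h_t(Z_t,v_0,\cdot)$ to within $1/j$ over $\{\alpha\in\mathcal A:|\alpha|+k(v_0,\alpha)\le j\}$. Apply \eqref{eq:tilt} with $\beta=0$ and let $j\to\infty$. This gives $\dot A^u\ge H(Z)-h(Z,v_0,a)$, which proves (c). \ep

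\vspace{1em}
\noindent{\bf Proof of Theorem \ref{th:main}.}
For (ii), substitute \eqref{eq:smooth} into \eqref{eq:dec} at $t=T$. The terms in $h$ cancel, and \eqref{eq:rep} remains.

For (i), we drop $v_0$ from the notation. The processes $O$, $Y$ and $\zeta=\Sigma^\top Z$ are now the same for all feasible strategies. So is $N$, since by \eqref{eq:dec}
$$N_t=y+\int_0^tZ_s\cdot dO_s+\int_0^t\Big(\frac R2|\zeta_s|^2-H_s(Z_s)\Big)ds-Y_t .$$
The assertion to be proved is exactly $N_T=0$. If $u$ is optimal, then $A^u=0$ by \eqref{eq:regret}, and we are done because $0\le N\le A^u$.

Assume now \eqref{eq:Q}, and fix $\alpha_0\in\mathcal A$. For every $\alpha\in\mathcal A$,
$$H_t(Z_t)-h_t(Z_t,\alpha)\ge\zeta_t\cdot\big(b_t(\alpha_0)-b_t(\alpha)\big)-k(\alpha_0)+\frac{|b_t(\alpha)|^2}\kappa-1 .$$
By Young's inequality, there is a constant $c>0$ such that
\begin{equation}\label{eq:coerc}
|b_t(\alpha)|^2\le c\,\big(1+|\zeta_t|^2+H_t(Z_t)-h_t(Z_t,\alpha)\big).
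\end{equation}
Suppose that $\PP_0(N_T>0)>0$. For some integer $n\ge\max(1,y)$, the event
$$F:=\Big\{N_T\ge\frac1n,\quad\sup_{t\le T}Y_t\le n,\quad\int_0^T|\zeta_t|^2dt\le n\Big\}$$
has probability $p:=\PP_0(F)>0$. It is determined by the Gaussian martingale $O$. Martingale representation in the filtration of $O$ therefore gives
$$\phi_t:=\PP_0(F\,|\,\F_t)=p+\int_0^t\psi_s\cdot dO_s .$$
Set $\Lambda:=c(T+n+1)$. Given any feasible $u$, define
$$\rho:=\inf\Big\{t:\int_0^t|b_s(a_s)|^2ds\ge\Lambda\Big\}\wedge T,\qquad L:=\mathcal E\Big(-\int b(a)\cdot dB^u\Big).$$
Since $d\phi=\psi\cdot\Sigma(b(a)dt+dB^u)$, the product $\phi L$ is a local $\PP^u$-martingale. Stopped at $\rho$ it is a true martingale, because $0\le\phi\le1$ and $L_{\cdot\wedge\rho}$ is a martingale with $\E^u[L_\rho^2]\le e^\Lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
p^2=\E^u[\phi_\rho L_\rho]^2\le e^\Lambda\,\PP^u(\phi_\rho>0).
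\end{equation}
On $\{\phi_\rho>0\}$ we have a.s.\ $\sup_{t\le\rho}Y_t\le n$ and $\int_0^\rho|\zeta_t|^2dt\le n$, since these two conditions define an event of $\F_\rho$ that contains $F$. On the same set, $A^u_\rho\ge1/n$. Indeed:
\begin{itemize}
\item if $\rho=T$, then $F$ occurs, and $A^u_T\ge N_T\ge1/n$;
\item if $\rho<T$, then integrating \eqref{eq:coerc} and using $N\ge0$ gives $\Lambda\le c(T+n+A^u_\rho)$, so $A^u_\rho\ge1$.
\end{itemize}
Together with \eqref{eq:regret} and \eqref{eq:CS}, this yields
$$V_0-J(u)\ge\frac Rn\,e^{-Rn-\Lambda}\,p^2 .$$
The right side is positive and does not depend on $u$. This contradicts $V_0=\sup_uJ(u)$. \ep

\vspace{1em}
\noindent{\bf Proof of the claim on part (i) in Remark \ref{rem:class}.}
The smaller class is Borel and stable under freezing. Only two changes are needed.

In Step 1, switch to $u_x$ only on the event that its density has $L^{1+1/j}$ norm at most $j$, and keep $u$ elsewhere. The resulting strategy is in the class. These events increase to $\Omega$ and $\tilde S_T$ is integrable, so we may let $j\to\infty$.

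In Step 3, use only $\beta=0$, so that $u'$ stays in the class. The identity $\zeta=\Pi\zeta$ now follows from independence. As $\Sigma$ is deterministic, $O$, and hence $Y$, is independent of $B^\perp:=\int(I-\Pi)dB$. Therefore $\int(I-\Pi)\zeta\,dt=[Y,B^\perp]=0$. \ep

\vspace{1em}
\noindent{\bf Proof of the claim in Remark \ref{rem:mom}.}
A constant action $a$, with $\theta=b(a)$, is feasible by the Cauchy--Schwarz inequality. For any strategy, put $L^\pm:=\mathcal E(\pm\int b(a)\cdot dB^u)$. As for $\phi L$ above, $\E[e^{\kappa\xi}|\F_t]\,L^-_t$ is a non-negative local $\PP^u$-martingale, so $\E^u[e^{\kappa\xi}L^-_T]\le\E[e^{\kappa\xi}]$. Also $\E^u[L^+_T]\le1$, and \eqref{eq:Q} gives $e^{-\kappa(K^u_T+T)}\le L^+_TL^-_T$. Hence
$$\E^u\big[e^{\kappa(\xi-K^u_T-T)/2}\big]\le\E[e^{\kappa\xi}]^{1/2}.$$
By Jensen's inequality, $U^{-1}(J(u))\le T+\kappa^{-1}\log\E[e^{\kappa\xi}]$. The same argument from time $t$ gives
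$$U^{-1}(V_t(O))\le T+\kappa^{-1}\log\E[e^{\kappa\xi}\,|\,\F_t],$$
and the right side has a.s.\ bounded paths. \ep

\end{document}
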